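# How Many Strict Local Minima Can Hartigan's Method Have? – Asymptotically One Partition in $2^{K-1}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Slonim, Aharoni and Crammer showed that, in the absence of ties, at most a fraction $1/K$ of the partitions into $K$ clusters are local minima of Hartigan's method. We determine the best possible constant for large data sets. Fix $K$ and let the number of items $n$ grow. For any data and any cost that is a sum of per-cluster terms, at most a fraction $2^{1-K}+o(1)$ of the partitions are strict local minima. This constant is attained on data with sufficiently many irrelevant features: by $K$-medians with uniform noise and, for $n\equiv K \pmod 2$, by $K$-means with a fixed Bregman divergence and binary noise. In the $K$-medians example, Hartigan's method halts after at most $K-1$ moves from almost every initial partition.

## 1 Introduction

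Many clustering methods assign a cost to each partition of $n$ items into $K$ clusters and then search for a partition of low cost. Hartigan's method [Hartigan, 1975] searches one item at a time, placing each item in the cluster where it costs least. For $K$-means, its local minima are among those of Lloyd's algorithm [Telgarsky and Vattani, 2010]. Slonim, Aharoni and Crammer [Slonim *et al.*, 2013] developed the method for Bregman divergences and exhibited a sharp contrast between the two algorithms. With enough irrelevant features, a random partition is a Lloyd's local minimum with probability close to one. On the other hand, by their Proposition 5.5, at most a fraction $1/K$ of the partitions are Hartigan's local minima, for any data without ties.

Later work has studied the running time of the method [Manthey and van Rhijn, 2024], local optimality under Bregman divergences [Li *et al.*, 2025], and moves of two items [Lyu *et al.*, 2026]. For a mixture of two Gaussians in sufficiently high dimension, the method has no incorrect fixed points with high probability [Lederman *et al.*, 2026]. A related extremal result is that a quadratic function on $\{0,1\}^n$ has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima [Spink, 2013]. To our knowledge, however, $1/K$ remains the best published bound that holds for all data and all distortion measures.

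Here, we show that for fixed $K$ and $n\to\infty$ the right constant is $2^{1-K}$. It is smaller than $1/K$ for every $K\ge3$; for ten clusters, $1/10$ becomes $1/512$. The upper bound (Theorem 4.7) concerns strict local minima and assumes only that the cost is a sum over the clusters. It requires no geometry, convexity or smoothness.

The matching examples come from the same irrelevant-features model that was used against Lloyd's algorithm. With the $K$-medians cost and enough uniform noise features, the parities of the cluster sizes trap Hartigan's method, and it typically returns its initial partition with at most $K-1$ items changed (Theorem 5.2). For $n\equiv K\pmod 2$, a similar effect makes the bound asymptotically tight within the Bregman family (Theorem 5.5).

## 2 Additive Clustering Costs

Let $\mathcal X$ be a set of $n$ items, let $K\ge2$, and write $[K]=\{1,\dots,K\}$. A *partition* $\mathcal C=(c_1,\dots,c_K)$ assigns a label in $[K]$ to each item. Clusters may be empty, so there are $K^n$ partitions. A cost is *additive* if

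$$D(\mathcal C)=\sum_{k=1}^K g_k(c_k), \tag{1}$$

where $g_1,\dots,g_K$ are arbitrary real functions on the subsets of $\mathcal X$.

In the usual examples each item $x$ has a feature vector $v_x$, and all the $g_k$ equal one function $g$ with $g(\emptyset)=0$. Up to a factor $1/n$, the $K$-means cost with a distortion measure $d$ has $g(S)=\sum_{x\in S}d(v_x,v_S)$, where $v_S$ is the mean of $S$. For the Bregman divergence $d_F(v,w)=F(v)-F(w)-\nabla F(w)\cdot(v-w)$ of a differentiable, strictly convex $F$, this is

$$g(S)=\sum_{x\in S}F(v_x)-|S|\,F(v_S). \tag{2}$$

The $K$-medians cost has

$$g(S)=\min_v\sum_{x\in S}\|v_x-v\|_1 . \tag{3}$$

The form (1) also covers $K$-medoids, normalized cuts, and the negative social welfare of an allocation of goods to $K$ agents with arbitrary valuations.

## 3 Hartigan's Method

We write $S+x$ and $S-x$ for the addition and removal of an item. For $x\notin S$, the *merge cost* is

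$$\Delta_k(x,S)=g_k(S+x)-g_k(S).$$

A trial of Hartigan's method removes an item from its cluster and inserts it where the merge cost is smallest. The trial is a *move* if the label of the item changes.

**Definition 3.1** A partition $\mathcal C$ is a *strict minimum* if

$$\Delta_k(x,c_k-x)<\Delta_l(x,c_l)\qquad\text{for all } k\ne l \text{ and } x\in c_k,$$

that is, if changing any one label increases $D$. We denote by $\rho(n,K)$ the largest fraction of the $K^n$ partitions that are strict minima, over all additive costs. We set $\rho(0,K)=1$.

Ties must be excluded in some way, since a constant cost makes every partition a fixed point. The convention of [Slonim *et al.*, 2013] is to count unlabelled partitions into at most $K$ clusters and to assume that their costs are distinct. In that case every fixed point with $K$ nonempty clusters is a strict minimum. An unlabelled partition with $K$ clusters has exactly $K!$ labellings, and at most $(K-1)^n$ unlabelled partitions have fewer clusters. Hence, for fixed $K$, the fractions under the two conventions differ by an amount exponentially small in $n$.

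## 4 Theoretical Analysis

We begin with the earlier bound, whose argument also gives monotonicity in $n$.

**Proposition 4.1 (after Slonim–Aharoni–Crammer)** *The sequence $\rho(n,K)$ is nonincreasing in $n$, and $\rho(1,K)=1/K$.*

**Proof:** Fixing the label of one item leaves an additive cost on the other items. A strict minimum of the original cost restricts to a strict minimum of the new one. Averaging over the fixed label gives $\rho(n+1,K)\le\rho(n,K)$. With one item, at most one of the $K$ partitions is a strict minimum, and exactly one is if their costs are distinct. ■

Without additivity, the constant $1/K$ cannot be improved: give cost $0$ to the partitions whose labels sum to $0$ modulo $K$, and cost $1$ to all others.

We use additivity by treating cluster $K$ as a reservoir. Put $q=K-1$, and let each of the first $q$ clusters draw items from the reservoir along a list of its own. This produces a $q$-dimensional grid of partitions. If all items were interchangeable, then at a strict minimum the price paid by one cluster for its last item would be below the price asked by another cluster for its next item. The following lemma counts such grid points. We denote the unit vectors by $e_1,\dots,e_q$.

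**Lemma 4.2** *Let $q\ge1$ and $N\ge2$, and let $\varphi_k(t)$, for $k\in[q]$ and $t\in[N]$, be real numbers. Let $\mathcal A\subseteq[N-1]^q$ contain no two points that differ by a unit vector. Suppose that every $u\in\mathcal A$ satisfies*

$$\varphi_k(u_k)<\varphi_l(u_l+1)\qquad\text{for all }k\ne l. \tag{4}$$

*Then $|\mathcal A|\le(N/2)^q$.*

**Proof:** A small perturbation preserves (4), so we may assume that the numbers $\varphi_k(t)$ are distinct. Consider a grid edge $\{u-e_k,u\}$ with $u_k\in[N]$ and $u_l\in[N-1]$ for $l\neq k$. Call it *active* if

$$\varphi_l(u_l)<\varphi_k(u_k)<\varphi_l(u_l+1)\qquad\text{for all }l\ne k.$$

Let $u\in\mathcal A$. If $k$ maximizes $\varphi_k(u_k)$, then $\{u-e_k,u\}$ is active by (4). If $k$ minimizes $\varphi_k(u_k+1)$, then $\{u,u+e_k\}$ is active, again by (4). Thus each point of $\mathcal A$ lies on two distinct active edges. No edge contains two points of $\mathcal A$, so it suffices to show that at most $2(N/2)^q$ edges are active.

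Process the $qN$ numbers $\varphi_k(t)$ in increasing order. Let $z_l$ be the number of terms of the sequence $\varphi_l$ processed so far, and put

$$a_l=\min(z_l,N/2),\qquad b_l=\min(N-z_l,N/2),\qquad \Phi=\prod_l a_l-\prod_l b_l .$$

Consider the step that processes $\varphi_k(t)$. For an active edge $\{u-e_k,u\}$ with $u_k=t$, and for each $l\ne k$, the term $\varphi_l(u_l)$ has been processed and $\varphi_l(u_l+1)$ has not. The number of these edges is therefore at most

$$\prod_{l\ne k}\min(z_l,N-z_l). \tag{5}$$

Since $a_k-b_k=z_k-N/2$, this step raises $a_k$ by some $\theta\in[0,1]$ and lowers $b_k$ by $1-\theta$. Hence it raises $\Phi$ by

$$\theta\prod_{l\ne k}a_l+(1-\theta)\prod_{l\ne k}b_l .$$

This is at least (5), because both $a_l$ and $b_l$ are at least $\min(z_l,N-z_l)$. Over the whole process $\Phi$ rises from $-(N/2)^q$ to $(N/2)^q$, which gives the required bound. ■

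For a general cost the items are not interchangeable. Definition 3.1 compares two merge costs of the *same* item, whereas (4) compares prices of *different* items. We will bridge this gap by filling the lists with items that rank a random sample of clusters in the same order. The next, standard, estimate ensures that the resulting grid still consists of nearly uniform partitions; similar estimates are used in [Polymath, 2012].

**Lemma 4.3** *Take $M$ independent uniform labels in $[K]$. Independently choose a uniformly random list of $j\le M$ distinct positions, and overwrite them with $j$ prescribed labels. The resulting distribution is within total variation distance $j\sqrt{K/M}$ of the uniform one.*

**Proof:** Overwriting one random position with a label $k$ gives a distribution whose density, relative to the uniform one, is $K/M$ times the number of labels equal to $k$. This density has mean $1$ and variance $(K-1)/M$, so the distance is at most $\frac12\sqrt{K/M}$.

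Overwriting is a Markov kernel and does not increase total variation distance. By the triangle inequality, overwriting $j$ independently chosen positions therefore gives distance at most $\frac j2\sqrt{K/M}$. Conditioning the positions to be distinct adds at most $j^2/(2M)$. This proves the claim when $j\sqrt{K/M}\le1$, and otherwise the claim is trivial. ■

We now define the sample. Fix an additive cost and an integer $r\ge2$. Give each item $x$ a *home* $h(x)$, uniform in $[q]$, and bits $\epsilon_0(x),\dots,\epsilon_r(x)$, each equal to $1$ with probability $q/K$. All these choices are independent. For $s=0,\dots,r$, the partition $\mathcal C^s=(c^s_1,\dots,c^s_K)$ places $x$ in cluster $h(x)$ if $\epsilon_s(x)=1$, and in cluster $K$ otherwise. Each $\mathcal C^s$ is uniformly distributed.

We call $R=(\mathcal C^1,\dots,\mathcal C^r)$ the *references*. An item is *free* if it lies in cluster $K$ in every reference. Given $R$, the labels of the items in $\mathcal C^0$ are independent. The labels of free items are moreover uniform on $[K]$, since $R$ reveals nothing about their homes or their bits $\epsilon_0$.

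**Definition 4.4** Fix $R$.

(a) The *type* of a free item $x$ is the ordering, with ties, of the pairs $(j,s)\in[q]\times[r]$ by the values $\Delta_j(x,c_j^s)$. There are at most $\tau=(qr)^{qr}$ types.

(b) For a free item $x$, an index $k\in[q]$ and a set $S\not\ni x$, the *rank* of the merge cost is

$$\pi_k(x,S)=\#\{(j,s)\in[q]\times[r]:\ \Delta_j(x,c_j^s)\le\Delta_k(x,S)\}.$$

(c) A pair of sets $(S,S')$ is *$(k,l)$-stable* if the sets are disjoint and $\Delta_k(x,S-x)<\Delta_l(x,S')$ for all $x\in S$.

(d) A free item $y\in c_K$ is *exceptional* for a partition $\mathcal C$ if there are distinct $k,l\in[q]$ such that $(c_k,c_l)$ is $(k,l)$-stable and

$$\Delta_l(y,c_l)<\Delta_l(y,c_l^s)$$

for every $s\in[r]$ for which $(c_k,c_l^s)$ is $(k,l)$-stable.

These notions involve only $R$ and the sets in question, and not the homes. Ranks provide the comparison between different items that we need.

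**Lemma 4.5** *Let $\mathcal C$ be a strict minimum and let $k,l\in[q]$ be distinct. Let $x\in c_k$ and $y\in c_K$ be free items of the same type, and suppose that $y$ is not exceptional for $\mathcal C$. Then*

$$\pi_k(x,c_k-x)<\pi_l(y,c_l).$$

**Proof:** The pair $(c_k,c_l)$ is $(k,l)$-stable. Since $y$ is not exceptional, there is an $s\in[r]$ such that $(c_k,c_l^s)$ is $(k,l)$-stable and $\Delta_l(y,c_l^s)\le\Delta_l(y,c_l)$. Stability gives $\Delta_k(x,c_k-x)<\Delta_l(x,c_l^s)$. Consequently,

$$\pi_k(x,c_k-x)<\pi_l(x,c_l^s)=\pi_l(y,c_l^s)\le\pi_l(y,c_l).$$

The first inequality is strict because $(l,s)$ is counted on its right side and not on its left side. The equality holds because $x$ and $y$ have the same type. ■

Exceptional items are rare. The proof is the exchangeability argument familiar from conformal prediction [Vovk *et al.*, 2005].

**Lemma 4.6** *Let $\mu=nK^{-r}$. For a free item $y$, let $\beta_y$ be the probability that $y$ is exceptional for $\mathcal C^0$, given $R$ and given that $y\in c_K^0$. Then*

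$$E\Big(\sum_{y\ \mathrm{free}}\beta_y\Big)\le \frac{\mu q^2}{r}.$$

**Proof:** Fix an item $y$ and let $Q_y$ be the event that all its $r+1$ bits vanish. This is the event that $y$ is free and lies in $c^0_K$. Fix distinct $k,l\in[q]$, and condition on $Q_y$, on all homes, and on $c_k^0$. The sets $c_l^0,\dots,c_l^r$ depend only on the bits of items with home $l$, while $c^0_k$ depends only on the bits of items with home $k$. Hence $c_l^0,\dots,c_l^r$ are conditionally i.i.d.

Call $s\in\{0,\dots,r\}$ eligible if $(c_k^0,c_l^s)$ is $(k,l)$-stable. The pair $(k,l)$ makes $y$ exceptional for $\mathcal C^0$ exactly when $0$ is eligible and is the unique minimizer of $\Delta_l(y,c_l^s)$ among the eligible indices. At most one index has this property, so by symmetry the probability is at most $1/(r+1)$.

Summing over $(k,l)$, the probability that $Q_y$ holds and $y$ is exceptional for $\mathcal C^0$ is at most $K^{-r-1}q^2/r$. Since $P(y\in c_K^0\mid R)=1/K$ whenever $y$ is free, this probability equals $E(\beta_y\mathbf 1_{y\text{ free}})/K$. Summing over $y$ completes the proof. ■

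**Theorem 4.7** *For every fixed $K\ge2$, as $n\to\infty$,*

$$\rho(n,K)\le 2^{1-K}+O_K\!\left(\frac{\log\log n}{\log n}\right).$$

**Proof:** Fix an additive cost and take $r=\lfloor\log n/(2K\log\log n)\rfloor$. For large $n$, both $K$ and $qr$ are at most $\log n$. Thus $K^r\tau\le(\log n)^{Kr}\le\sqrt n$, and so $\mu/\tau\ge\sqrt n$. Let

$$\alpha(R)=P(\mathcal C^0\text{ is a strict minimum}\mid R).$$

Our goal is to bound $E(\alpha(R))$.

*Choosing a type.* The number of free items is binomial with mean $\mu$. By Chebyshev's inequality it is at least $\mu/2$, except with probability at most $4/\mu$. Fix an $R$ with at least $\mu/2$ free items.

The types with fewer than $\mu/(4\tau)$ items account for at most $\mu/4$ items, so the remaining types account for at least $\mu/4$. Hence there is a set $T$ of free items of a single type such that

$$|T|\ge\frac{\sqrt n}{4},\qquad \beta:=\frac1{|T|}\sum_{y\in T}\beta_y\le\frac4\mu\sum_{y\ \mathrm{free}}\beta_y . \tag{6}$$

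The set $T$ depends only on $R$. Until the last step, all probabilities are conditional on $R$.

*Building the grid.* Independently of $\mathcal C^0$, choose a uniformly random list of $qr$ distinct items $y_{k,t}\in T$, indexed by $k\in[q]$ and $t\in[r]$. Let $Y$ be the set of these items, and put

$$S_k(t)=(c_k^0\setminus Y)\cup\{y_{k,1},\dots,y_{k,t}\}\qquad(0\le t\le r).$$

For $u\in[r-1]^q$, let $\mathcal C(u)$ have $S_1(u_1),\dots,S_q(u_q)$ as its first $q$ clusters, with all other items in cluster $K$.

For fixed $u$, the partition $\mathcal C(u)$ arises from $\mathcal C^0$ by overwriting $qr$ random positions in $T$ with prescribed labels. Put $\delta=qr\sqrt{K/(\sqrt n/4-1)}$. Lemma 4.3 gives

$$P(\mathcal C(u)\text{ is a strict minimum})\ge\alpha(R)-\delta. \tag{7}$$

Next, fix $l\in[q]$ and condition on $y_{l,u_l+1}=y$. Then $y$ lies in cluster $K$ of $\mathcal C(u)$, and the other listed items form a uniformly random list in $T-y$. By Lemma 4.3, applied to $T-y$, the law of $\mathcal C(u)$ is within $\delta$ of the law of $\mathcal C^0$ given $y\in c_K^0$. Averaging over $y\in T$, we obtain

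$$P(y_{l,u_l+1}\text{ is exceptional for }\mathcal C(u))\le\beta+\delta. \tag{8}$$

*Counting.* Let $\mathcal A$ consist of the points $u\in[r-1]^q$ for which $\mathcal C(u)$ is a strict minimum and none of the $q$ items $y_{l,u_l+1}$ is exceptional for $\mathcal C(u)$. By (7) and (8),

$$E|\mathcal A|\ge(r-1)^q\big(\alpha(R)-q\beta-K\delta\big).$$

Define $\varphi_k(t)=\pi_k(y_{k,t},S_k(t-1))$. Lemma 4.5, with $x=y_{k,u_k}$ and $y=y_{l,u_l+1}$, shows that every $u\in\mathcal A$ satisfies (4). The partitions $\mathcal C(u)$ and $\mathcal C(u+e_k)$ differ in exactly one label, so they cannot both be strict minima. Lemma 4.2 therefore gives $|\mathcal A|\le(r/2)^q$ for every outcome. It follows that

$$\alpha(R)\le\Big(\frac{r}{2(r-1)}\Big)^q+q\beta+K\delta\le2^{-q}+\frac qr+q\beta+K\delta .$$

*Averaging over the references.* By (6) and Lemma 4.6,

$$E(\alpha(R))\le2^{-q}+\frac{q+4q^3}{r}+K\delta+\frac4\mu .$$

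The last two terms are $O_K(n^{-1/4}\log n)$, and no term depends on the cost. ■

The exponential rate persists when $K$ grows with $n$, as long as the average cluster size is a large constant.

**Corollary 4.8** *For every $0<\varepsilon<1$ there is an $L$ such that $\rho(n,K)\le2^{-(1-\varepsilon)(K-1)}$ for all $K\ge2$ and $n\ge LK$.*

**Proof:** Let $G=\lceil4/\varepsilon\rceil$. Theorem 4.7 handles the finitely many $K<2G/\varepsilon$. For larger $K$, form $J=\lfloor K/G\rfloor$ disjoint groups of $G$ clusters. Let $n_j$ be the number of items that a uniform partition places in group $j$.

Given the set of items in each group, the partitions within the groups are independent and uniform. If the whole partition is a strict minimum, then so is each of these. Hence

$$\rho(n,K)\le E\prod_{j=1}^J\rho(n_j,G)\le\big(E\rho(n_1,G)\big)^J.$$

The second inequality uses Proposition 4.1 and negative association: for nonnegative nonincreasing functions of distinct multinomial counts, the expectation of the product is at most the product of the expectations [Joag-Dev and Proschan, 1983].

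The count $n_1$ is binomial with mean at least $LG$. By Chebyshev's inequality and Theorem 4.7, $E\rho(n_1,G)\le2^{2-G}$ once $L$ is large in terms of $G$. Finally, $(G-2)J\ge K-2K/G-G\ge(1-\varepsilon)K$. ■

## 5 Hartigan's Method with Irrelevant Features

**$K$-medians with uniform noise:** Following the model of Theorem 5.4 in [Slonim *et al.*, 2013], we give each item some relevant features and $m$ irrelevant ones. The irrelevant entries are i.i.d. uniform on $[0,1]$. The relevant entries are arbitrary fixed numbers. The *range* of a feature is its largest value minus its smallest value. We use the cost (3) and assume that

$$m\ge64n^5,\qquad\text{and the ranges of the relevant features sum to at most } \frac{m}{8n^2}. \tag{9}$$

Define $w(s)=-1/(s+1)$ for even $s\ge0$, and $w(s)=1/(s+2)$ for odd $s$.

**Lemma 5.1** *Let $n\ge2$ and assume (9). With probability at least $1-2^{-n}$, for every item $x$ and all sets $S,S'\not\ni x$,*

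$$w(|S|)<w(|S'|)\quad\text{implies}\quad\Delta(x,S)<\Delta(x,S').$$

**Proof:** The cost (3) is a sum over the features. In a cluster of size $s$, one feature contributes the sum of its $\lfloor s/2\rfloor$ largest values minus the sum of its $\lfloor s/2\rfloor$ smallest values. The $i$-th smallest of $s$ uniform variables has mean $i/(s+1)$. An irrelevant feature therefore contributes, in expectation,

$$\frac{\lfloor s/2\rfloor\lceil s/2\rceil}{s+1}=\frac{s-1}4+\frac{\mathbf 1_{s\text{ even}}}{4(s+1)}. \tag{10}$$

Its expected contribution to $\Delta(x,S)$ is thus $(1+w(|S|))/4$. The values $w(0),\dots,w(n-1)$ are pairwise at least $2/n^2$ apart. Hence the expected total contributions of the irrelevant features, for sets of different sizes, are at least $m/(2n^2)$ apart.

The contribution of any one feature to a merge cost lies between $0$ and its range. By Hoeffding's inequality, the total irrelevant contribution deviates from its mean by more than $m/(8n^2)$ with probability at most $2\exp(-m/(32n^4))\le2e^{-2n}$. There are $n2^{n-1}$ pairs $(x,S)$, and $n2^ne^{-2n}\le2^{-n}$. If no such deviation occurs, the fluctuations and the relevant features together change a difference of two merge costs by at most $3m/(8n^2)$, which is less than $m/(2n^2)$. ■

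Call a cluster even or odd according to its size. On the event of Lemma 5.1, a removed item joins the smallest even cluster if there is one, and the largest cluster otherwise, where sizes are taken after the removal.

**Theorem 5.2** *For each $K\ge2$ there is a sequence $\eta_n\to0$ with the following property. For the $K$-medians cost, with $n\ge2$ and under (9), with probability at least $1-2^{-n}$:*

*(a) at least a fraction $2^{1-K}-\eta_n$ of the partitions are strict minima;*

*(b) from all but a fraction $\eta_n$ of the initial partitions, Hartigan's method makes at most $K-1$ moves, in whatever order it scans the items.*

**Proof:** Assume the event of Lemma 5.1. Consider a partition whose cluster sizes differ pairwise by at least $2$. After an item is removed, the sizes are still distinct and in the same order, so the item has a unique best cluster. There are three cases.

1. The item comes from an odd cluster. It moves exactly when a smaller even cluster exists, and it then joins the smallest even cluster.
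2. The item comes from an even cluster, and another even cluster exists. It joins the smallest other even cluster.
3. The item comes from the only even cluster. It joins the largest cluster, and this is a move unless it came from there.

In particular, if the $K-1$ smallest clusters are all odd, the partition is a strict minimum. Moreover, every move makes the smallest even cluster odd, and any cluster that it makes even comes later in the size order. Thus each move either removes all even clusters or advances the position of the smallest even cluster in that order. A move is possible only when this position is at most $K-1$.

Suppose that the initial sizes differ pairwise by at least $2K$. A move changes any difference of sizes by at most $2$. During the first $K-1$ moves the order is therefore unchanged and all differences remain at least $2$. Hence there is no $K$-th move.

It remains to estimate two probabilities for a uniform partition. Let $j=\lfloor n^{1/4}\rfloor$, and reveal the labels of all but $j$ items. By the central limit theorem, with probability $1-o(1)$ the revealed counts differ pairwise by at least $j+2K$. The final size order is then determined, and the final sizes differ pairwise by at least $2K$. This proves (b).

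Now let $I$ be a nonempty subset of the $K-1$ smallest clusters, and let $Z_I$ count the remaining items that fall in these clusters. Then

$$E(-1)^{Z_I}=(1-2|I|/K)^j\to0 .$$

By Fourier inversion on $\{0,1\}^{K-1}$, the parities of these $K-1$ clusters are asymptotically uniform. They are all odd with probability $2^{1-K}+o(1)$, which proves (a). ■

**Corollary 5.3** *For every $K\ge2$, $\lim_{n\to\infty}\rho(n,K)=2^{1-K}$. Moreover, $\rho(n,K)\ge2^{1-K}$ for all $n$.*

**Proof:** Combine Theorems 4.7 and 5.2 with Proposition 4.1. ■

The failure in Theorem 5.2 can occur even when the cost identifies the correct answer. Take $K$ classes of odd sizes and one relevant feature, equal to the class index times $\lambda=m/(8Kn^2)$. By (10), the true partition minimizes the expected irrelevant cost, and its relevant cost is zero. Any partition other than a relabelling of it has a cluster that meets two classes, and so has relevant cost at least $\lambda$. For fixed $n$ and $m\to\infty$, the fluctuations of the irrelevant cost are $o(m)$ in probability. The true partition is thus the unique global minimum, up to relabelling, with probability tending to one.

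The number of moves in Theorem 5.2 is also the least possible, up to a constant factor.

**Proposition 5.4** *Let $n\ge K$, and consider an additive cost that has a strict minimum. The expected number of labels that must be changed to turn a uniform partition into a strict minimum is at least $\lfloor K/2\rfloor/5$.*

**Proof:** Form $\lfloor K/2\rfloor$ disjoint pairs of clusters. Call a pair bad if it is not a strict two-cluster minimum on its union. The union is nonempty with probability at least $1-e^{-2}$. Given a nonempty union, the pair is bad with probability at least $1/2$, by Proposition 4.1. Every bad pair must be altered, and changing one label alters at most two pairs. The claim follows since $(1-e^{-2})/4>1/5$. ■

**A Bregman divergence with binary noise:** The constant $2^{1-K}$ is also optimal in the exact setting of [Slonim *et al.*, 2013], with means as centroids, a Bregman divergence, and no ties.

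**Theorem 5.5** *Fix $K\ge2$ and $1<p<2$, and use the cost (2) with $F(v)=\sum_i|v^{(i)}|^p$. Let the items have $m$ features, with all entries i.i.d. uniform on $\{-1,1\}$. There is a sequence $\eta_n\to0$ such that for each $n\equiv K\pmod2$, with probability tending to one as $m\to\infty$, at least a fraction $2^{1-K}-\eta_n$ of the partitions are strict minima. One more feature can be appended so that these remain strict minima and all unlabelled partitions have distinct costs.*

**Proof:** Let $W_s$ be a sum of $s$ independent signs. By (2), the expected cost per feature of a cluster of size $s\ge1$ is

$$H(s)=s-s^{1-p}E|W_s|^p.$$

We use the classical identity $|z|^p=\kappa\int_0^\infty(1-\cos zt)\,t^{-1-p}dt$, with a constant $\kappa>0$, which follows by rescaling $t$. Since $E\cos(W_st)=\cos^st$, it gives $E|W_s|^p=A(s)-(-1)^sB(s)$, where

$$A(s)=\kappa\int_0^\infty\frac{1-\max(\cos t,0)^s}{t^{1+p}}\,dt,\qquad B(s)=\kappa\int_0^\infty\frac{\max(-\cos t,0)^s}{t^{1+p}}\,dt .$$

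These functions are defined for all real $s\ge1$.

Where $\cos t>0$, write $\cos t=e^{-\psi(t)}$. For $0\le t\le1$ we have $t^2/2\le\psi(t)\le t^2$. The interval $|t-\pi|\le s^{-1/2}$ shows that $B(s)=\Omega(s^{-1/2})$. The numerator in $A$ is at most $\min(1,st^2)$, so $A(s)=O(s^{p/2})$. For $j=1,2$, we differentiate under the integral and use $\psi^je^{-s\psi}\le s^{-j}$ for $t\ge1$, to obtain

$$|A^{(j)}(s)|\le\kappa\int_0^1t^{2j-1-p}e^{-st^2/2}\,dt+\kappa s^{-j}\int_1^\infty t^{-1-p}\,dt=O(s^{p/2-j}).$$

Putting $a(s)=s^{1-p}A(s)$ and $b(s)=s^{1-p}B(s)$, we have

$$H(s)=s-a(s)+(-1)^sb(s),\qquad a''(s)=O(s^{-1-p/2}),\qquad b(s)=\Omega(s^{1/2-p}).$$

Consider a partition whose cluster sizes are all odd and within $\sqrt n\log n$ of $n/K$. Moving an item from a cluster of size $s$ to one of size $s'$ changes the expected cost per feature by

$$\big[a(s)-a(s-1)-a(s'+1)+a(s')\big]+\big[b(s-1)+b(s)+b(s')+b(s'+1)\big].$$

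The first bracket is $O(n^{-1/2-p/2}\log n)$ in absolute value, and the second is $\Omega(n^{1/2-p})$. Since $p<2$, the change is positive for large $n$. By the law of large numbers, all these partitions are strict minima with probability tending to one as $m\to\infty$.

When $n\equiv K\pmod 2$, all clusters are odd exactly when the first $K-1$ are. By the Fourier calculation in Theorem 5.2, this holds for a fraction $2^{1-K}+o(1)$ of the partitions. By Chebyshev's inequality, the restriction on the sizes discards only a fraction $o(1)$.

To remove ties, append a feature with values $\xi\in(0,\infty)^n$. Its contribution to the cost of a partition is real-analytic in $\xi$, and vanishes exactly when $\xi$ is constant on every cluster. Distinct unlabelled partitions thus give distinct analytic functions, and a generic $\xi$ gives them distinct values. Replacing $\xi$ by $\varepsilon\xi$ multiplies these values by $\varepsilon^p$. For small $\varepsilon>0$, this breaks all ties and preserves all strict inequalities. ■

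## 6 Discussion

The bound $1/K$ of [Slonim *et al.*, 2013] reflects the choice available to a single item. When all items are taken into account, the worst-case fraction of strict minima over additive costs tends to exactly $2^{1-K}$. In this sense no additive cost is asymptotically more rugged than one that prescribes the parity of $K-1$ cluster sizes.

The optimality is over the class of costs, and we do not claim that it holds for each particular distortion. For the squared Euclidean distance, the expected cost of a noise feature is affine in the size of a nonempty cluster, so the parity effect is absent. Our examples suggest that the robustness of Hartigan's method to irrelevant features owes much to this property. They also show that a small fraction of local minima does not guarantee progress: for $K$-medians the fraction is exponentially small in $K$, and yet the method typically stops within $K-1$ moves.

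Two quantitative questions remain open. The error term in Theorem 4.7 decays slowly, because the number of types is large, and we do not know whether it can be made polynomial in $1/n$. We have also not tried to find the smallest number of noise features for which Theorem 5.2 holds.
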